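\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hn}{\mathcal{H}}
\newcommand{\dist}{\mathrm{d}_1}
\newcommand{\one}{\mathbf{1}}

\title{Tracking Exact Coarse Correlated Equilibria\\ in Smoothed Many-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Small regret means that play nearly satisfies the inequalities defining coarse correlated equilibrium. It does not mean that play is near such an equilibrium, and the constant that converts regret into distance can be exponential in the number of players. We show that a standard bandit algorithm avoids this constant. Take any sequence of $T$ finite games with bounded payoffs, and add one random perturbation of size $\sigma$ to their own-action and pairwise payoff terms. Suppose that every player runs Exp3.S on her own payoffs, tuned to a known bound $C_T$ on the number of changes. Then the expected distribution of play tracks the \emph{exact} coarse correlated equilibria in total variation, with mean error at most $(m/\sigma)^{c}((C_T+1)/T)^{1/c}$. Here $m$ is the sum of the players' numbers of actions and $c$ is a large absolute constant. A similar bound holds for games that drift in every period. The proof introduces a relative condition number of the equilibrium set, shows that it governs Exp3.S in every game, and shows that it is polynomial with high probability after perturbation. The choice of algorithm matters: on an open set of $N$-player games, Exp3 with a common exploration rate stays a constant distance from equilibrium for $2^N$ periods, with or without synchronized restarts.
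\end{abstract}

\section{Introduction}

\subsection{Motivation}

A platform whose participants use learning algorithms would like to predict what they will do. The usual prediction is the set of coarse correlated equilibria, or Hannan set. \citet{CGL} extend this prediction to changing environments. They study policies that compete with dynamic sequences of actions, and they measure success by a \emph{tracking error}: the distance between the distribution of play and the current Hannan set, accumulated over time. Distance is the natural measure for prediction, because it controls every bounded statistic of play at once.

Their guarantee is obtained by multiplying regret by a constant that depends on the stage game. To keep this constant bounded, they assume that the games come from a fixed finite list. The result therefore does not say how long a market with many participants must run before the prediction applies. It also does not cover payoffs that drift continuously, a case they leave open.

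We ask whether independent learners approach the equilibria themselves in a number of periods that is polynomial in the size of the market.

\subsection{Limitation of regret as a measure of distance}

Regret bounds alone cannot answer this question, even in games that are far from any tie.

\begin{example}[Adoption along a chain]\label{ex:chain}
Each of $N$ firms chooses an old technology ($0$) or a new one ($1$). Let $\varepsilon=2^{-21}$. The new technology pays $2\varepsilon$. The old one pays $1/2$ to firm $i$ if $i>1$ and firm $i-1$ also uses it, and pays $0$ otherwise.
\end{example}

Iterated dominance shows that universal adoption is the only coarse correlated equilibrium. Now suppose that exactly the first $j$ firms adopt with probability proportional to $2^j$, for $j=0,\dots,N-1$. No firm can gain more than $2^{-N}$ by a fixed deviation, yet the equilibrium outcome never occurs. Both facts survive small changes of the payoffs. The example is a many-player version of a construction of \citet{WXY}.

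\subsection{Main contributions}

Let $m$ be the sum of the players' numbers of actions. Our bounds are polynomial in $m$, although the number of outcomes is exponential in $N$.

\textbf{A relative condition number.} We relax the equilibrium conditions by charging a small cost for a deviation only when it changes the action played. The relative condition number $\kappa$ is the largest distance to the Hannan set per unit of this cost. In Example~\ref{ex:chain} it is bounded independently of $N$.

\textbf{Smoothed analysis.} For any base game, a random perturbation of size $\sigma$ in the own-action and pairwise terms makes $\kappa$ polynomial in $m/\sigma$ with high probability (Theorem~\ref{thm:kappa}). The base game may have interactions of every order, and we assume no dominance, potential or zero-sum structure.

\textbf{Tracking.} In every sequence of games, the distance of Exp3.S from the Hannan set is governed by $\kappa$ (Theorem~\ref{thm:exp3s}). Together these results give our main theorem. After perturbation, and given a known bound on the number of changes, the tracking error of Exp3.S has a polynomial bound with no game-dependent constant and no finite list of games (Theorem~\ref{thm:main}). The result extends to drift with a known variation bound (Corollary~\ref{cor:drift}). All these statements concern the expected distribution of play. Their exponents are absolute but large, and we have not optimized them.

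\textbf{A separation.} \citet{CGL} give two ways to track equilibria, Exp3.S and restarting a no-regret policy, and their tracking theorem applies to both. We show that the two can differ exponentially, even when the game never changes. Near Example~\ref{ex:chain}, Exp3.S needs polynomially many periods. Exp3 with a common exploration rate and synchronized restarts needs more than $2^N$ (Theorem~\ref{thm:lower}).

\section{Literature Review}

\textbf{Learning in changing games.} Exp3.S is due to \citet{ACFS} and builds on the fixed-share rule of \citet{HW}. We take our model and error measure from \citet{CGL}. \citet{APFS} and \citet{Jiang} bound equilibrium gaps in changing general-sum games, that is, gains from deviating rather than distances. \citet{DMSV} bound distances under monotonicity assumptions.

\textbf{Approximate and exact equilibria.} \citet{EY} study the difference between nearly satisfying the conditions for Nash equilibrium and being near one. The closest work on learning is \citet{WXY}. They show that approximate correlated equilibria can be far from exact ones and that dual averaging can need exponential time. They also design a bandit algorithm with forgetting that removes iteratively dominated actions in polynomial time. Our upper bounds concern the whole Hannan set and apply when no action is dominated. With two actions per player, our relaxation is the well-supported correlated equilibrium of \citet{GR}. In such games, finding an exact correlated equilibrium takes exponentially many payoff queries in the worst case \citep{HN}. Our results show that polynomially many suffice, after perturbation, to sample from a distribution close to one.

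\textbf{Smoothed analysis.} The framework is due to \citet{ST}. \citet{AS} prove a polynomial smoothed error bound for two-player zero-sum games. We are not aware of an earlier one for general-sum games with many players. Smoothed bounds for linear programs \citep{DST} do not apply, since our program has exponentially many columns driven by few random variables. We use the duality behind \citet{HS}, \citet{NM} and \citet{Myerson}, which \citet{Viossat} applied to the robustness of unique equilibria. Our device of translating disjoint sets of payoffs is related to isolation arguments \citep{BV} and to the shifting argument of \citet{LS} for games on graphs.

\section{Model}

\subsection{Primitives and notation}

There are $N\ge2$ players. Player $i$ has a set $A^i$ of $K^i\ge2$ actions. Let $A=\prod_iA^i$ and $m=\sum_iK^i$. A game $\Gamma$ consists of payoff functions $u^i:A\to[0,1]$, and $\|\Gamma-\Gamma'\|_\infty$ is the largest difference between corresponding payoffs. For a function $f$ on $A$ and $q\in\Delta(A)$, we write $f(q)$ for the expectation of $f$. Mixed profiles are identified with product distributions.

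A sequence $\Gamma_1,\dots,\Gamma_T$ is fixed before play. It changes $V_T$ times, which divides the horizon into $V_T+1$ \emph{batches} $\mathcal T_k$ with constant games $\Gamma_{(k)}$. In period $t$ the players independently choose actions, forming an outcome $a_t$. Player $i$ sees only a reward in $[0,1]$ whose mean, given the past and $a_t$, is $u^i_t(a_t)$.

The letter $c$ denotes an absolute constant that may change from line to line.

\subsection{The learning policy}

Exp3.S with parameter $\alpha\in(0,1]$ uses
\[
\gamma^i=\min\Big\{1,\sqrt{K^i\alpha\ln(K^i/\alpha)}\Big\},\qquad \eta^i=\gamma^i/K^i .
\]
Dropping the index $i$, the player starts with weights $W_1\equiv1$. In period $t$ she normalizes $W_t$ to a distribution $\omega_t$ and draws her action from $p_t=(1-\gamma)\omega_t+\gamma/K$. She sets $\hat g_t(x)$ equal to her reward divided by $p_t(x)$ if she played $x$, and to zero otherwise. She then updates
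\[
W_{t+1}(x)=W_t(x)\,e^{\eta\hat g_t(x)}+\frac{e\alpha}{K}\sum_{x'}W_t(x').
\]
With $\alpha=(C_T+1)/T$ and $C_T=o(T)$, this policy has sublinear regret against action sequences with $C_T$ switches, whatever the opponents do \citep{ACFS,CGL}. Exp3 is the same rule without the last term, and with any $\gamma\in(0,1]$.

\subsection{Equilibria and tracking error}

A \emph{deviation} is a pair $\phi=(i,x)$ with $x\in A^i$, and we call $i$ its \emph{owner}. There are $m$ deviations. Define
\[
r_\phi(a)=u^i(x,a^{-i})-u^i(a),\qquad \chi_\phi(a)=\one\{a^i\ne x\},
\]
so that $|r_\phi|\le\chi_\phi$. The Hannan set is $\Hn(\Gamma)=\{q\in\Delta(A):r_\phi(q)\le0\text{ for all }\phi\}$. It is never empty. Let $\dist$ denote $\ell_1$ distance. For an interval $I$ of periods, let $\bar\delta_I=|I|^{-1}\sum_{t\in I}\E[\delta_{a_t}]$, where the expectation is over play, given the games. The tracking error of \citet{CGL} is
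\[
\mathrm{err}=\sum_{k=1}^{V_T+1}|\mathcal T_k|\;\dist\big(\bar\delta_{\mathcal T_k},\Hn(\Gamma_{(k)})\big).
\]
Upper bounds in $\ell_1$ also hold in every other $\ell_p$ norm.

\begin{definition}[Relative condition number]
For $\tau\ge0$, let
\[
\Hn^\tau(\Gamma)=\{q\in\Delta(A):r_\phi(q)\le\tau\chi_\phi(q)\text{ for all }\phi\},\qquad
\kappa(\Gamma)=\sup_{\tau>0}\ \max_{q\in\Hn^\tau(\Gamma)}\frac{\dist(q,\Hn(\Gamma))}{\tau}.
\]
\end{definition}

Replacing $\tau\chi_\phi(q)$ by $\tau$ gives the \emph{additive} condition number $\kappa_{\rm add}\ge\kappa$, which is finite by \citet{Hoffman}. The analysis of \citet{CGL} uses an upper bound on $\kappa_{\rm add}$. The two relaxations differ only for a player who almost always takes one action. The relative one requires that her rare departures be nearly justified when they occur.

\subsection{Perturbations and discussion}

\begin{definition}[$\sigma$-perturbation]
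Let $0<\sigma\le1/(2N)$, and let a base game have payoffs $v^i:A\to[0,1/2]$. Its $\sigma$-perturbation has payoffs
\[
u^i(a)=v^i(a)+b^i(a^i)+\sum_{j\ne i}b^{ij}(a^i,a^j),
\]
where all the numbers $b^i(x)$ and $b^{ij}(x,z)$ are independent and uniform on $[0,\sigma]$. To perturb a sequence of base games, we add the same draw to all of them.
\end{definition}

These terms represent an idiosyncratic benefit of each action and an idiosyncratic effect of each competitor. At most $m^2$ random numbers are drawn, once, and the batches do not change. The next example shows that own-action terms alone would not suffice.

\begin{example}[Pairwise terms are needed]\label{ex:pair}
Four players choose actions in $\{-1,1\}$. For $\epsilon\in[0,1]$, their base payoffs are $\frac14$ plus $\frac18$ times
\[
a^1a^3+\epsilon a^1a^2,\qquad a^2a^4-\epsilon a^1a^2,\qquad -a^1a^3,\qquad -a^2a^4 .
\]
Add any own-action terms in $[0,1/8]$, and no pairwise terms. Then $\kappa\ge1/(c\epsilon)$ for every $\epsilon>0$.
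\end{example}

To see this, write $\mathrm{Cov}_{ij}$ for the covariance of $a^i$ and $a^j$. Deviating to one's own marginal distribution shows that every equilibrium satisfies $-\epsilon\mathrm{Cov}_{12}\le\mathrm{Cov}_{13}\le0$ and $\epsilon\mathrm{Cov}_{12}\le\mathrm{Cov}_{24}\le0$. Hence $\mathrm{Cov}_{12}=0$. At $\epsilon=0$ there is a mixed Nash equilibrium with all means in $[-\frac12,\frac12]$. Coupling $a^1$ and $a^2$ monotonically gives a coarse correlated equilibrium of that game with $\mathrm{Cov}_{12}\ge\frac14$. It belongs to $\Hn^{\epsilon}$ for the game with parameter $\epsilon$.

\section{Distance to equilibrium and tracking error}

\subsection{A single stage game}

Our first result says that, after perturbation, relative approximate equilibria are close to exact ones.

\begin{theorem}[Smoothed conditioning of the Hannan set]\label{thm:kappa}
Let $\Gamma$ be the $\sigma$-perturbation of any base game. For every $0<s\le(\sigma/m)^{100}$,
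\[
\Prob\big[\kappa(\Gamma)>s^{-12}\big]\le2s^{1/3}.
\]
In particular, for every $\delta\in(0,1)$, we have $\kappa(\Gamma)\le(m/(\sigma\delta))^c$ with probability at least $1-\delta$.
\end{theorem}

\noindent\textbf{Main ideas of the proof.} The proof is in Appendix~\ref{app:kappa}. By duality, the distance to $\Hn$ is witnessed by multipliers on the deviations. If a player has two large multipliers, the payoffs must contain several near-ties. We count these ties against the parameters that can be tuned to create them. The ties outnumber the parameters, except when two players play matching pennies and all the others play pure actions.

The difficulty is that there are exponentially many candidates for those pure actions, so a direct union bound fails. We show that the expected number of candidates compatible with large multipliers is at most three, and that compatibility is independent of the ties.

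In the matching-pennies case the equilibrium is unique and stable. Otherwise each player has at most one large multiplier. It may be exponentially large, as in Example~\ref{ex:chain}. A monotonicity argument shows that the player then departs from the corresponding action so rarely that the two effects cancel. \hfill$\blacksquare$

\medskip
If $\|\Gamma'-\Gamma\|_\infty\le d$, then $\Hn(\Gamma')\subseteq\Hn^{2d}(\Gamma)$. Theorem~\ref{thm:kappa} therefore also says that, with high probability, every equilibrium of a game at distance $d$ from a perturbed game is within $\mathrm{poly}(m/\sigma)\,d$ of an equilibrium of that game.

\subsection{Time-varying games}

The next theorem involves no perturbation. Put
\[
\ell=\ln(m/\alpha),\qquad \tau_\alpha=m^{3/2}\ell\,\alpha^{1/4},\qquad n_\alpha=\lceil\ell\,\alpha^{-3/4}\rceil .
\]

\begin{theorem}[Exp3.S satisfies the relative relaxation]\label{thm:exp3s}
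Suppose that all players use Exp3.S with parameter $\alpha$. Let $I$ be any interval, and let $\Gamma$ be a game with $\|\Gamma_t-\Gamma\|_\infty\le d$ for all $t\in I$. Then $\bar\delta_I$ is within $\ell_1$ distance $c(\tau_\alpha+n_\alpha/|I|)$ of $\Hn^{c(\tau_\alpha+d)}(\Gamma)$. Consequently,
\begin{equation}\label{eq:interval}
\dist(\bar\delta_I,\Hn(\Gamma))\le c\,(1+\kappa(\Gamma))(\tau_\alpha+d)+c\,n_\alpha/|I| .
\end{equation}
\end{theorem}

\noindent\textbf{Main ideas of the proof.} The proof is in Appendix~\ref{app:exp3s}. We compare actual play with a nearby fictitious process. In it, a player who is close to her most frequent action is moved exponentially close to it. We also give exponentially small weight to the start of the interval. The sharing term keeps all logarithmic weights of order $\ell$, so a short initial stretch is enough for this purpose. After these changes, each error in the regret analysis is either proportional to the probability of leaving the most frequent action or exponentially small. Conditioning on a likely event removes the second kind. \hfill$\blacksquare$

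\medskip
Combining the two theorems gives the main result. It and the remaining results are proved in Appendix~\ref{app:rest}.

\begin{theorem}[Tracking exact equilibria]\label{thm:main}
Let the games be the $\sigma$-perturbation of any base sequence with $V_T\le C_T\le T-1$. Suppose that all players use Exp3.S with $\alpha=(C_T+1)/T$.
\begin{enumerate}
\item[(i)] In expectation over the perturbation,
\[
\E[\mathrm{err}]\le\Big(\frac m\sigma\Big)^{c}\,T\,\Big(\frac{C_T+1}{T}\Big)^{1/c}.
\]
\item[(ii)] If the base sequence contains at most $k$ distinct games, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\mathrm{err}\le\Big(\frac{km}{\sigma\delta}\Big)^{c}(C_T+1)^{1/4}\,T^{3/4}\ln(2T).
\]
\end{enumerate}
\end{theorem}

In a repeated game, part (ii) says that $\mathrm{poly}(m/(\sigma\delta\epsilon))$ periods bring the distribution of play within $\epsilon$ of an exact coarse correlated equilibrium. When each player has two actions, this is also an exact correlated equilibrium. Each player uses only her own rewards and keeps her usual guarantee against arbitrary opponents.

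When payoffs move in every period, the batches have length one and offer nothing to average over. We then compare the game of each period with the play in a window around it.

\begin{corollary}[Drifting games]\label{cor:drift}
Let the games be the $\sigma$-perturbation of any base sequence with $\sum_t\|\Gamma_{t+1}-\Gamma_t\|_\infty\le D_T$, where $1\le D_T\le T$. Let all players use Exp3.S with $\alpha=(D_T/T)^{4/5}$. Cut the horizon into windows of length $\lceil1/\alpha\rceil$, the last possibly shorter, and let $I(t)$ be the window containing $t$. Then
\[
\E\sum_{t=1}^T\dist\big(\bar\delta_{I(t)},\Hn(\Gamma_t)\big)\le(m/\sigma)^c\,T\,(D_T/T)^{1/c}.
\]
\end{corollary}

\subsection{Revisiting Example~\ref{ex:chain}}

Neither the additive condition number nor Exp3 is helped by perturbation.

\begin{theorem}[Exponential separation]\label{thm:lower}
Let $\Gamma$ be any realization of a $\sigma$-perturbation of Example~\ref{ex:chain} with $\sigma\le\varepsilon/N$. Suppose that $\Gamma$ is played in all $T$ periods.
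\begin{enumerate}
\item[(i)] We have $\kappa(\Gamma)\le2/\varepsilon$ and $\kappa_{\rm add}(\Gamma)\ge2^N$.
\item[(ii)] Under Exp3.S with $\alpha=1/T$, we have $\mathrm{err}\le cN^{3/2}T^{3/4}\ln(NT)$.
\item[(iii)] Let all players use Exp3 with any common $\gamma$, restarting together every $\Delta\le\infty$ periods. If $\min\{T,\Delta\}\le2^N$, then $\mathrm{err}\ge T/c$.
\end{enumerate}
\end{theorem}

Under Exp3, a firm accumulates evidence for the old technology for as long as its predecessor delays, and it needs even longer to discard that evidence. Delays therefore double along the chain. A restart sends the whole process back to its beginning. Under Exp3.S the stored evidence is bounded.

\section{Social efficiency of outcomes}

A bound in total variation transfers welfare guarantees from exact equilibria to play. The game need not be smooth in the sense of \citet{Rough}.

\begin{corollary}[Welfare]\label{cor:welfare}
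In the setting of Theorem~\ref{thm:main}, let $F_t:A\to[0,1]$ be welfare functions that are constant in $t$ on each batch. They may depend on the perturbation. Then, given the games,
\[
\sum_t\E[F_t(a_t)]\ \ge\ \sum_t\min_{q\in\Hn(\Gamma_t)}F_t(q)-\mathrm{err},
\]
where $\mathrm{err}$ obeys the bounds of Theorem~\ref{thm:main}.
\end{corollary}

Thus any price-of-anarchy bound for the exact coarse correlated equilibria of the perturbed games applies to Exp3.S, up to a small additive error, at polynomial horizons. Under the policies of Theorem~\ref{thm:lower}(iii), this fails when welfare is the indicator of universal adoption.

\section{Concluding remarks}

\textbf{Summary and implications.} For a fixed game and an unbounded horizon, \citet{CGL} show that dynamic benchmarks do not refine the Hannan set. At polynomial horizons, the way an algorithm forgets can decide whether play comes near that set at all. Under Exp3.S it does, with high probability, in every game with a small pairwise perturbation.

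\textbf{Future research directions.} Our exponents are far too large for numerical use, and we do not know the true tail of $\kappa$ or the best rate in $C_T/T$. We have not treated correlated equilibria with three or more actions, or noise that is only added independently to each payoff entry. The lower bound concerns Exp3, and we do not claim it for every restarted policy.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:kappa}}\label{app:kappa}

Put $P=m/\sigma\ge16$ and $\beta=1/P$. We repeatedly use $m\le P\le s^{-1/100}$ to absorb constants. Let $b=(b^i(x))$ be the vector of own-action terms, which is uniform on the cube $\mathsf C=[0,\sigma]^m$. Adding $\theta$ to $b_\phi$ adds $\theta\chi_\phi$ to $r_\phi$.

Whenever we translate $b$, we condition on the pairwise terms. We apply our definitions to the translated game even if its payoffs leave $[0,1]$. All the events below are semialgebraic, hence measurable.

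\subsection{Certificates}

For $y\in\mathbb R_+^m$, let $R_y=\sum_\phi y_\phi r_\phi$. We call $y$ an \emph{$\epsilon$-certificate} if $R_y(a)\ge-\epsilon$ for all $a\in A$.

\begin{lemma}\label{lem:dual}
For every $q\in\Delta(A)$ there is a $1$-certificate $y$ with $\dist(q,\Hn)\le2\,\E_{a\sim q}\min\{R_y(a),1\}$.
\end{lemma}
\begin{proof}
By the minimax theorem, $\dist(q,\Hn)=f(q)-F$ for some $f:A\to[-1,1]$, where $F=\max_{q'\in\Hn}f(q')$. Linear programming duality gives $y'\ge0$ with $f-R_{y'}\le F$ on $A$. Thus $R_{y'/2}\ge(f-F)/2$, and the right side takes values in $[-1,1]$.
\end{proof}

Given $y$, let $w^i$ be the first action that maximizes $y_{i,x}$. The deviation $(i,w^i)$ is \emph{leading}, and the other deviations of player $i$ are \emph{secondary}. Let $\lambda_i=\sum_xy_{i,x}$ and $\xi^i(x)=y_{i,x}/\lambda_i$, with $\xi^i=\delta_{w^i}$ if $\lambda_i=0$. Write $\xi_{(i,x)}=\xi^i(x)$. Then
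\begin{equation}\label{eq:R}
R_y(a)=\sum_i\lambda_i\big(u^i(\xi^i,a^{-i})-u^i(a)\big).
\end{equation}
The $i$th summand has mean zero when $a^i\sim\xi^i$, for every $a^{-i}$.

For secondary deviations $\phi=(i,x)$ and $\psi=(j,z)$ with $i\ne j$, and a mixed profile $\zeta$, define
\[
D_\phi(\zeta)=u^i(x,\zeta^{-i})-u^i(w^i,\zeta^{-i}),\qquad
B_{\phi\psi}(\zeta)=D_\phi(z,\zeta^{-j})-D_\phi(w^j,\zeta^{-j}).
\]
In the norm $\|\zeta\|=\sum_k\|\zeta^k\|_1$, the function $D_\phi$ is $1$-Lipschitz and $B_{\phi\psi}$ is $2$-Lipschitz. Also $|B_{\phi\psi}|\le2$.

\begin{lemma}\label{lem:ties}
Let $y$ be an $\epsilon$-certificate, and let $\phi,\psi$ be as above. Then
\begin{enumerate}
\item[(a)] $y_\phi|D_\phi(\xi)|\le2\epsilon$;
\item[(b)] $y_\phi|B_{\phi\psi}(\xi)|\le4(\epsilon+\lambda_j)$;
\item[(c)] $\xi_\phi\xi_\psi\,|\lambda_iB_{\phi\psi}(\xi)+\lambda_jB_{\psi\phi}(\xi)|\le4\epsilon$.
\end{enumerate}
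\end{lemma}
\begin{proof}
If $f\ge-\epsilon$ has mean zero under a distribution $\pi$, then $\pi(v)|f(v)|\le\epsilon$ at each point $v$.

For (a), average \eqref{eq:R} over $\xi^{-i}$ and call the resulting function of $a^i$ $f$. Only the $i$th summand remains, so $f(w^i)-f(x)=\lambda_iD_\phi(\xi)$. Now use $\xi^i(w^i)\ge\xi_\phi$.

For (b) and (c), average over the players other than $i$ and $j$, which leaves two summands. Their second difference on $\{w^i,x\}\times\{w^j,z\}$ is $-(\lambda_iB_{\phi\psi}+\lambda_jB_{\psi\phi})$. Each of these four points has probability at least $\xi_\phi\xi_\psi$, which gives (c). The $i$th summand alone is at least $-\epsilon-\lambda_j$. Applying the argument for (a) with $a^j=z$ and with $a^j=w^j$ gives (b).
\end{proof}

\subsection{Few pure profiles can be locked}

Fix a set $J$ of players and mixed actions $\zeta$ for the other players. A profile $w^J\in A^J=\prod_{j\in J}A^j$ is \emph{locked} if some $\mu\in\mathbb R_+^J$ satisfies
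\[
\sum_{j\in J}\mu_j\,(r_{j,w^j}+\beta\chi_{j,w^j})(a^J,\zeta)>0\qquad\text{for all }a^J\ne w^J .
\]
If $J$ is empty, the empty profile is locked.

Also fix leading actions for the players outside $J$. A \emph{tie} is an inequality of the form
\[
|D_\phi|\le10ms\qquad\text{or}\qquad|B_{\phi\psi}+\rho B_{\psi\phi}|\le10ms .
\]
Here $\rho$ is a fixed number, and $\phi,\psi$ are secondary deviations of different players outside $J$. The functions are evaluated at $w^J$ and at fixed mixed actions of the players outside $J$. Ties are \emph{distinct} if those of the first kind have different $\phi$ and those of the second kind have different unordered pairs $\{\phi,\psi\}$.

\begin{lemma}\label{lem:lock}
\begin{enumerate}
\item[(a)] Given $E$ distinct ties, the probability that they all hold at some locked profile is at most $3(20Ps)^E$.
\item[(b)] Let $y$ be an $s^2$-certificate. Suppose that every $j\in J$ has $\lambda_j\ge s$ and secondary entries at most $s^2$, and that $\|\zeta-\xi^{-J}\|\le\beta/2$. Then the leading profile $w^J$ is locked.
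\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the set of $b\in\mathsf C$ for which $w^J$ is locked. Translate it by adding $\beta$ to the coordinates $(j,w^j)$, $j\in J$. On the translated set, $\delta_{w^J}$ is the only possible coarse correlated equilibrium of the game that $J$ plays against $\zeta$. An equilibrium always exists, so the translated sets for different $w^J$ are disjoint. They all lie in $[0,\sigma+\beta]^m$. Since $\beta=\sigma/m$,
\[
\sum_{w^J}\Prob[w^J\text{ is locked}]\le(1+1/m)^m\le3 .
\]

Now fix $w^J$. Being locked depends only on the payoffs of the players in $J$. The ties depend only on the payoffs of the other players, so the two events are independent.

A tie of the second kind with $\phi=(i,x)$ and $\psi=(j,z)$ contains $b^{ij}(x,z)$ with coefficient one. This variable occurs in no other tie of that kind, and own-action terms occur in none. Given all pairwise terms, a tie of the first kind contains $b_\phi$ with coefficient one, and $b_\phi$ occurs in no other tie. Hence all $E$ ties hold with probability at most $(20ms/\sigma)^E$. Summing over $w^J$ proves (a).

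(b) Average \eqref{eq:R} over $\xi^{-J}$ and drop the secondary entries. This gives
\[
\sum_{j\in J}y_{j,w^j}r_{j,w^j}(a^J,\xi^{-J})\ge-(m+1)s^2 .
\]
Replacing $\xi^{-J}$ by $\zeta$ changes each $r_{j,w^j}$ by at most $\beta\chi_{j,w^j}/2$. The leading entries are at least $s/m$, and $\beta s/(2m)>(m+1)s^2$. So we may take $\mu_j=y_{j,w^j}$.
\end{proof}

\subsection{Certificates with large secondary entries}

Write $y_{(1)}\ge y_{(2)}$ for the two largest secondary entries of $y$.

\begin{lemma}\label{lem:one}
With probability at least $1-s^{1/2}$, every $\epsilon$-certificate, for every $\epsilon\ge0$, satisfies
\[
y_{(1)}\le(\epsilon+my_{(2)})/s^2 .
\]
\end{lemma}
\begin{proof}
Suppose that the inequality fails. Delete all secondary entries except the largest, and rescale. We obtain an $s^2$-certificate whose only positive secondary entry is $y_\phi=1$, for some $\phi=(i,x)$. All players other than $i$ then have pure $\xi^j$.

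Let $F=\{j:\lambda_j<s\}$, and let $J$ consist of the remaining players other than $i$. Define $\zeta$ by rounding $\xi_\phi$ down to a multiple of $\beta/4$ and giving the remainder to $w^i$. By Lemma~\ref{lem:lock}(b), $w^J$ is locked. Lemma~\ref{lem:ties}(a) gives a tie for $D_\phi(w)$. For each $j\in F$, Lemma~\ref{lem:ties}(b) gives a tie for $B_{\phi\psi}(w)$, where $\psi$ is the first secondary deviation of $j$.

If $|F|=f$, there are at most $m^2\cdot4P\cdot m^f$ choices of $\phi$, $w^i$, $\zeta^i$, $F$ and $w^F$. By Lemma~\ref{lem:lock}(a), the failure probability is at most
\[
\sum_{f\ge0}12\,m^{2+f}P\,(20Ps)^{f+1}\le s^{1/2}. \qedhere
\]
\end{proof}

A \emph{block} is a set $X=\prod_kX^k\subseteq A$ in which two \emph{active} players have two actions and all others have one. It is a \emph{cycle} if its outcomes can be ordered cyclically as $o_1,\dots,o_4$ so that each move from $o_l$ to $o_{l+1}$ is a unilateral deviation with gain $g_l>s$.

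\begin{lemma}\label{lem:two}
With probability at least $1-s^{1/3}$, every $s^7$-certificate with $y_{(2)}=1$ has the following form. There is a cycle $X$ such that:
\begin{itemize}
\item the entries of actions outside the sets $X^k$ are smaller than $s^6$;
\item every player has $\lambda_k\ge s$ and $w^k\in X^k$;
\item each active player has $y_{k,x}\ge1$ and $\xi^k(x)\ge s$ for both $x\in X^k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y$ be such a certificate, and let $\phi_1,\phi_2$ carry its two largest secondary entries. Put $F=\{j:\lambda_j<s\}$. Define three sets of secondary deviations:
\begin{align*}
S_1&=\{\phi:\text{owner not in }F,\ y_\phi\ge s^6,\ \xi_\phi\ge s\},\\
S_2&=\{\phi:\text{owner not in }F,\ y_\phi\ge s^6,\ \xi_\phi<s\},\\
S_3&=\{\phi:\text{owner in }F\}.
\end{align*}
Let $S$ be their union, $n_l=|S_l|$ and $n=|S|$. Since $\phi_1,\phi_2\in S_1\cup S_2$, we have $n\ge2$. Let $J$ be the set of players who own no element of $S$, and let $k$ be the number of owners of elements of $S_1$. Every secondary deviation outside $S_1\cup S_3$ has $\xi_\phi<s$.

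\emph{Rounding.} In the two roundings below, unlisted secondary probabilities are set to zero, and the leading action receives the remainder.

Define $\zeta$ by rounding $\xi_\phi$ down to a multiple of $\beta/(8m)$ for $\phi\in S$. Then $\|\zeta-\xi^{-J}\|\le\beta/4+2ms\le\beta/2$. By Lemma~\ref{lem:lock}(b), $w^J$ is locked.

Define $\hat\xi$ by rounding $\xi_\phi$ down to a multiple of $s$ for $\phi\in S_1\cup S_3$. Then $\|\hat\xi-\xi\|\le2ms$ and $\hat\xi^J=w^J$. Order the $k$ owners of $S_1$ by decreasing $\lambda_i$, and round the $k-1$ consecutive ratios, which lie in $(0,1]$, down to multiples of $s$. Whenever $i$ precedes $j$, the product $\rho_{ij}$ of the relevant rounded ratios is within $Ns$ of $\lambda_j/\lambda_i$.

We call the numbers rounded to multiples of $s$ the \emph{fine parameters}. Each has at most $2/s$ possible values.

\emph{Ties.} Lemma~\ref{lem:ties} and the Lipschitz bounds give the following distinct ties at $\hat\xi$.
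\begin{enumerate}
\item For $\phi\in S_1\cup S_2$, part (a) gives $|D_\phi|\le2s+2ms$.
\item For $\psi\in S_3$ and $l=1,2$, part (b) gives $|B_{\phi_l\psi}|\le8s+4ms$.
\item For $\phi,\psi\in S_1$ whose owners $i,j$ are different, with $i$ preceding $j$, part (c) gives
\[
|B_{\phi\psi}+\rho_{ij}B_{\psi\phi}|\le4s^4+8ms+2Ns .
\]
\end{enumerate}
All three bounds are at most $10ms$.

\emph{Ties outnumber parameters.} Unless $n=k=2$, we claim that some $E$ of these ties involve only $G$ fine parameters, where $E-G\ge n/3$.

If $k\ge2$, the number of ties of type 3 is at least $\binom k2+n_1-k\ge n_1+k-3$. Using all ties and $G=n_1+n_3+k-1$, we get $E-G\ge n-2$. This is at least $n/3$ when $n\ge3$.

If $k\le1$, using all ties and $G=n_1+n_3$ gives $E-G=n_2+n_3$. If this is less than $n/3$, then $n_1>2n/3$. In that case we use only the $n_1$ ties of type 1 that come from $S_1$. They have a single owner, and $D_\phi$ does not depend on its owner's mixed action. So $G=n_3$, and $E-G=n_1-n_3>n/3$. This proves the claim.

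By discarding ties according to a fixed rule, we may assume that $E=G+\lceil n/3\rceil$. Then $G\le2n$ and $E\le3n$.

\emph{Union bound.} For a given $n$, we count the choices that specify $J$, $\zeta$ and the ties. There are at most
\begin{itemize}
\item $(3m^2)^n$ choices of the sets $S_l$ and the leading actions of their owners;
\item $(8mP)^n$ choices of $\zeta$;
\item $m^{2n}$ choices of $\phi_1$, $\phi_2$ and the order of the owners;
\item $4^ns^{-G}$ choices of the fine parameters that are used.
\end{itemize}
By Lemma~\ref{lem:lock}(a), the probability that some certificate falls outside the case $n=k=2$ is at most
\[
\sum_{n\ge2}3\,(96m^5P)^n(20P)^{3n}s^{n/3}\le\sum_{n\ge2}3\,(P^{14}s^{1/3})^n\le6s^{0.38}.
\]

\emph{The remaining case.} If $n=k=2$, then $F$ is empty and $S=S_1=\{\phi_1,\phi_2\}$, with different owners. The leading actions and the actions of $\phi_1,\phi_2$ form a block $X$ that has the three listed properties. It remains to show that $X$ is a cycle.

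The block has four edges, each with a payoff difference for the player who moves along it. A difference of absolute value at most $s$ is a tie with no fine parameters. By the same union bound, this occurs with probability at most $4(96m^5P)^2\cdot60Ps\le s^{1/2}$. Exclude this event.

Deleting the entries outside the sets $X^k$ leaves a $2ms^6$-certificate. If both active players lost by deviating within $X$ at some outcome, its function $R$ would be below $-2s$ there, which is impossible. Hence every outcome of $X$ has an improving edge, and $X$ is a cycle. Finally, $6s^{0.38}+s^{1/2}\le s^{1/3}$.
\end{proof}

\subsection{The cyclic case}

For a block $X$, let $E_X$ be the set of $b\in\mathbb R^m$ for which $X$ is a cycle and there is a $2ms^6$-certificate with these properties: it is supported on the actions in the sets $X^k$, its four entries for the active players lie in $[1,s^{-4}]$, and its entries for the other players are at least $s/m$.

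Suppose that the conclusions of Lemmas~\ref{lem:one} and~\ref{lem:two} hold, and that some $s^7$-certificate has $y_{(2)}=1$. Then its active players have $\lambda_k\le y_{(1)}/s\le2ms^{-3}$. Deleting the small entries shows that
\begin{equation}\label{eq:inE}
b\in E_X\quad\text{for some block }X.
\end{equation}

\begin{lemma}\label{lem:cycle}
The probability that \eqref{eq:inE} holds and $\kappa(\Gamma)>s^{-9}$ is at most $s^{1/2}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the certificate is usually strict.} Let $\one_X\in\mathbb R^m$ indicate the actions in the sets $X^k$, and let $E_X^+=E_X+s\one_X$. This translation preserves the gains inside $X$. It raises $R_y$ by $s\Lambda$, where
\[
\Lambda(a)=\sum_k\lambda_k\one\{a^k\notin X^k\}\ \ge\ (s/m)\one\{a\notin X\}.
\]
Thus $E_X^+\subseteq E_X$, and for $b\in E_X^+$ we have
\begin{equation}\label{eq:strict}
R_y\ge s\Lambda-2ms^6 .
\end{equation}
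In particular, every equilibrium then gives $X$ probability greater than $1/2$.

Group the blocks by their active players and those players' actions. There are at most $m^4$ groups. Within a group the blocks are disjoint, so the sets $E_X^+$ are disjoint. Moreover,
\[
\mathrm{vol}(\mathsf C\cap E_X\setminus E_X^+)
=\mathrm{vol}(E_X^+\cap(\mathsf C+s\one_X))-\mathrm{vol}(E_X^+\cap\mathsf C)
\le\mathrm{vol}\big(E_X^+\cap[0,\sigma+s]^m\setminus\mathsf C\big).
\]
Summing over $X$, the probability that $b\in E_X\setminus E_X^+$ for some $X$ is at most $m^4((1+s/\sigma)^m-1)\le s^{1/2}$. It remains to bound $\kappa$ when $b\in\mathsf C\cap E_X^+$.

\emph{Step 2: an exact certificate.} Let $\psi_l$ be the deviation that leads from $o_l$ to $o_{l+1}$. On $X$, the function $r_{\psi_l}$ equals $g_l$ at $o_l$, equals $-g_{l-2}$ at $o_{l-1}$, and vanishes elsewhere. With $\pi_l=y_{\psi_l}/g_{l-1}$, we have
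\[
R_y(o_l)=g_lg_{l-1}(\pi_l-\pi_{l+1})\ge-2ms^6 .
\]
Going around the cycle gives $|\pi_l-\pi_1|\le6ms^4$. Define $y^*$ by replacing each $y_{\psi_l}$ with $\pi_1g_{l-1}$. Then $R_{y^*}=0$ on $X$, and $|R_{y^*}-R_y|\le24ms^4$ everywhere. By \eqref{eq:strict}, $R_{y^*}\ge s\Lambda/2$ on all of $A$.

\emph{Step 3: the error bound.} Let $q\in\Hn^\tau$ with $0\le\tau\le s/4$. Then
\[
s\Lambda(q)/2\le R_{y^*}(q)\le\tau(\Lambda(q)+5s^{-4}),
\]
so $q(A\setminus X)\le20m\tau s^{-6}$. The constraint for $\psi_l$ now gives
\[
g_lq(o_l)-g_{l-2}q(o_{l-1})\le\Delta:=21m\tau s^{-6}.
\]
Multiply by $g_{l-1}\le1$ and go around the cycle. The four numbers $g_lg_{l-1}q(o_l)$ then differ by at most $3\Delta$.

Let $q^*$ be the distribution on $X$ with $q^*(o_l)$ proportional to $1/(g_lg_{l-1})$. We have shown that $q$ is within $13\Delta/s^2$ of a nonnegative multiple of $q^*$. Hence $\|q-q^*\|_1\le26\Delta/s^2\le\tau s^{-9}$. Taking $\tau=0$ shows that $\Hn=\{q^*\}$. For $\tau>s/4$, the trivial bound $\dist\le2$ suffices.
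\end{proof}

\subsection{The case of bounded secondary entries}

Let $Q=s^{-10}$, and consider the property
\begin{equation}\label{eq:bounded}
\text{the secondary entries of every $1$-certificate sum to at most }Q-1 .
\end{equation}

\begin{lemma}\label{lem:pure}
The probability that \eqref{eq:bounded} holds and $\kappa(\Gamma)>s^{-12}$ is at most $s^{1/2}$.
\end{lemma}
\begin{proof}
Put $\theta=2^{-m}s$, $G=4m/\theta$ and $L=QG^{m+1}$. Then $\log_2(2L)\le s^{-1/4}$.

\emph{Step 1: an exponential bound on the entries.} For a nonempty set $J$ and $w\in A^J$, let $\mathcal P_{J,w}(\vartheta)$ be the event that some $\mu\in\mathbb R^J_+$ satisfies
\[
\sum_{j\in J}\mu_j(r_{j,w^j}+\vartheta\chi_{j,w^j})(a)>0\qquad\text{for all $a\in A$ with }a^J\ne w .
\]
As a set of vectors $b$, the event $\mathcal P_{J,w}(-\theta)$ is a subset of $\mathcal P_{J,w}(\theta)$. It is also its translate by $2\theta$ in at most $N$ coordinates. So their probabilities differ by at most $2\theta N/\sigma\le\theta P$. There are at most $2^m$ pairs $(J,w)$. Outside an event of probability $Ps$, therefore, $\mathcal P_{J,w}(\theta)$ implies $\mathcal P_{J,w}(-\theta)$ for all of them.

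Assume this and \eqref{eq:bounded}. We claim that for every $1$-certificate $y$ there is $y'\in[0,L]^m$ with $R_{y'}\ge\min\{R_y,1\}$.

There are only $N$ leading entries, so for some $H=QG^l$ with $0\le l\le N$, none lies in $(H,HG]$. Let $J$ be the set of players whose leading entry exceeds $HG$. Obtain $y^0$ by deleting those entries, so that $y^0\in[0,H]^m$. If $J$ is empty, take $y'=y$. Otherwise
\[
\sum_{j\in J}y_{j,w^j}r_{j,w^j}=R_y-R_{y^0}\ge-2mH .
\]
Since $\theta HG=4mH$, the event $\mathcal P_{J,w^J}(\theta)$ holds. Hence so does $\mathcal P_{J,w^J}(-\theta)$.

The integer-valued functions $\tilde r_j=\lfloor r_{j,w^j}/\theta\rfloor$ satisfy $r_{j,w^j}-\theta\chi_{j,w^j}\le\theta\tilde r_j\le r_{j,w^j}$. The system
\[
\mu\ge0,\qquad\sum_{j\in J}\mu_j\tilde r_j(a)\ge1\quad\text{whenever }a^J\ne w^J
\]
is therefore feasible. By Cramer's rule, a vertex $\mu$ has entries at most $N!\,(2/\theta)^N\le G^N$.

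Form $y'$ from $y^0$ by putting $HG\mu_j$ in coordinate $(j,w^j)$ for each $j\in J$. Its entries are at most $QG^{2N+1}\le L$. If $a^J=w^J$, then $R_{y'}(a)=R_y(a)$. Otherwise $R_{y'}(a)\ge-mH+\theta HG\ge1$. This proves the claim.

\emph{Step 2: large entries force rare departures.} Call $y$ \emph{simple} if each player has at most one positive entry. Define
\[
M_\phi(b)=\max\{y_\phi:\ y\in[0,L]^m\text{ is a simple $1$-certificate at }b\}.
\]
This function is nondecreasing in $b_\phi$. Indeed, if $y$ is simple and $y_\phi>0$, raising $b_\phi$ only adds a nonnegative multiple of $\chi_\phi$ to $R_y$. Let $e_\phi$ be the coordinate vector. For $b\in\mathsf C$, we have $1\le M_\phi(b)\le L$ and $M_\phi(b-se_\phi)\ge1/2$. Integrating over $b_\phi$ gives
\[
\E\log_2\frac{M_\phi(b)}{M_\phi(b-se_\phi)}\le\frac s\sigma\log_2(2L).
\]
By Markov's inequality, outside an event of probability $Ps^{3/4}$, all $m$ of these ratios are at most $2$. Assume this, and write $M_\phi=M_\phi(b)$.

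Let $q\in\Hn^\tau$ with $\tau\le s/(4N)$, and put $Z=\max_\phi M_\phi\chi_\phi(q)$. Fix $\phi$, and let $y$ attain $M_\phi(b-se_\phi)$. In the actual game,
\[
R_y\ge-1+sy_\phi\chi_\phi .
\]
So $y$ is also a simple $1$-certificate at $b$, and $y_\psi\le M_\psi$ for every $\psi$. Taking expectations under $q$ gives $sM_\phi\chi_\phi(q)/2\le1+\tau NZ$. Maximizing over $\phi$ yields $Z\le4/s$.

\emph{Step 3: the error bound.} Take $y$ from Lemma~\ref{lem:dual} and $y'$ from Step 1. Then $y'$ is a $1$-certificate. By \eqref{eq:bounded}, its leading part divided by $Q$ is a simple $1$-certificate, and its secondary entries are at most $Q$. Hence $y'_\phi\le QM_\phi$ for all $\phi$, and
\[
\dist(q,\Hn)\le2R_{y'}(q)\le2\tau\sum_\phi y'_\phi\chi_\phi(q)\le2\tau mQZ\le\tau s^{-12}.
\]
For $\tau>s/(4N)$, the trivial bound suffices. The excluded events have total probability at most $Ps+Ps^{3/4}\le s^{1/2}$.
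\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
Exclude the exceptional events of Lemmas~\ref{lem:one}--\ref{lem:pure}. Their total probability is at most $s^{1/3}+3s^{1/2}\le2s^{1/3}$.

If some $1$-certificate has $y_{(2)}\ge s^{-7}$, rescaling gives an $s^7$-certificate with $y_{(2)}=1$. Then \eqref{eq:inE} holds, and Lemma~\ref{lem:cycle} applies. Otherwise Lemma~\ref{lem:one} gives $y_{(1)}\le2ms^{-9}$ for every $1$-certificate. Then \eqref{eq:bounded} holds, and Lemma~\ref{lem:pure} applies. In both cases $\kappa\le s^{-12}$. For the last assertion, take $s=(\sigma\delta/m)^{100}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exp3s}}\label{app:exp3s}

Write $\tau=\tau_\alpha$ and $n=|I|$, and relabel $I$ as $\{1,\dots,n\}$. We may assume that $\tau$ and $n_\alpha/n$ are below a small absolute constant, since otherwise the claim is trivial. Put $\theta=\tau/m$ and $k=m\ell$. For every player, $\sqrt{\alpha/m}\le\eta\le\gamma\le\sqrt{m\alpha\ell}$. It follows that
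\begin{equation}\label{eq:params}
\alpha\le\eta\gamma,\qquad\gamma\le\theta\le\tfrac12,\qquad\frac{k\gamma}{\theta}\le\tau,\qquad\frac{k\ell}{\eta n_\alpha}\le\tau .
\end{equation}

\textbf{Step 1: one period.} Fix a player $i$ and an action $x$. Let
\[
\mu_t=1-\omega_t(x),\qquad z_t=-\ln\omega_t(x),\qquad\rho_t=u^i_t(x,p_t^{-i})-u^i_t(\omega_t,p_t^{-i}).
\]
Since $\eta\hat g_t\le1$, the update keeps $\omega_t(x)\ge\alpha/(2K)$. So $0\le z_t\le2\ell$. The update also gives
\[
z_{t+1}-z_t\le\Delta_t:=\sum_{x'}\omega_t(x')\big(e^{\eta\hat g_t(x')}-1\big)+e\alpha-\eta\hat g_t(x),
\]
and $\Delta_t\ge-1$. Let $\E_t$ denote expectation given the past. Using $e^v-1\le v+v^2$ on $[0,1]$ and $\omega_t\le2p_t$, we obtain
\begin{equation}\label{eq:drift}
\E_t\Delta_t\le-\eta\rho_t+2K\eta^2+e\alpha\le-\eta\rho_t+5\eta\gamma .
\end{equation}

Suppose that $z_t\le2$, so that $p_t(x)\ge e^{-2}/2$. If $x$ is played, then $|\Delta_t|\le c\eta(\mu_t+\gamma)$. Another action is played with probability at most $\mu_t+\gamma$, and then $|\Delta_t|\le c\eta$. Thus
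\begin{equation}\label{eq:var}
z_t\le2\quad\Longrightarrow\quad|\Delta_t|\le c\eta\ \text{ and }\ \E_t\Delta_t^2\le c\eta^2(\mu_t+\gamma).
\end{equation}

\textbf{Step 2: a damped potential.} Define
\[
h(z)=\min\{1,e^{2k(z-\theta)/\theta}\},\qquad H(z)=\int_0^zh(v)\,dv,\qquad h_t=h(z_t).
\]
Since $H$ is increasing, $H(z_{t+1})\le H(z_t+\Delta_t)$. If $z_t>2$, then $H$ is linear between $z_t$ and $z_t+\Delta_t$. Otherwise \eqref{eq:params} and \eqref{eq:var} give $h'\le c(k/\theta)h_t$ almost everywhere on that segment. Taylor's formula, with \eqref{eq:drift} and \eqref{eq:var}, yields in both cases
\[
\E_tH(z_{t+1})-H(z_t)\le\eta h_t(-\rho_t+c\gamma+c\tau\mu_t).
\]
If $z_t\le\theta/2$, then $h_t\le e^{-k}$. Otherwise $\mu_t\ge\theta/4$. Hence $\gamma h_t\le e^{-k}+4\tau h_t\mu_t$, and
\begin{equation}\label{eq:pot}
h_t\rho_t\le\frac{H(z_t)-\E_tH(z_{t+1})}{\eta}+c\tau h_t\mu_t+ce^{-k}.
\end{equation}
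The inequality $z\le(1+z)(1-e^{-z})$ also gives
\begin{equation}\label{eq:self}
0\le H(z_t)\le z_th_t\le3\ell\,h_t\mu_t .
\end{equation}

\textbf{Step 3: averaging over time.} Let $\nu_t=\min\{1,e^{k(t-n_\alpha)/n_\alpha}\}$. Then $\nu_0=e^{-k}$, $0\le\nu_t-\nu_{t-1}\le k\nu_t/n_\alpha$, and $\sum_{t=1}^n\nu_t\ge n-n_\alpha\ge n_\alpha$. For a process $Y_t$, write
\[
\langle Y\rangle=\sum_{t=1}^n\nu_t\E Y_t\Big/\sum_{t=1}^n\nu_t .
\]
Summation by parts and \eqref{eq:self} give
\[
\sum_t\nu_t\E\big[H(z_t)-H(z_{t+1})\big]\le2\ell e^{-k}+\frac{3k\ell}{n_\alpha}\sum_t\nu_t\E[h_t\mu_t].
\]
Combining this with \eqref{eq:pot} and \eqref{eq:params},
\begin{equation}\label{eq:rel}
\langle h\rho\rangle\le c\tau\langle h\mu\rangle+ce^{-k}.
\end{equation}
Summing \eqref{eq:drift} by parts in the same way gives
\begin{equation}\label{eq:add}
\langle\rho\rangle\le2\ell/(\eta n_\alpha)+5\gamma\le c\tau .
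\end{equation}

\textbf{Step 4: a nearby distribution.} Let $x^i$ be a most likely action of player $i$ under $\bar\delta_I$. This choice is not random. Let $h_t^i$ and $\mu_t^i$ be the quantities above for that action, and define
\[
\tilde p^i_t=(1-h^i_t)\delta_{x^i}+h^i_t\omega^i_t,\qquad\tilde q=\Big\langle\textstyle\bigotimes_i\tilde p^i\Big\rangle .
\]
If $h_t^i<1$, then $\mu_t^i\le\theta$. Therefore $\sum_i\|\tilde p^i_t-p^i_t\|_1\le2N(\theta+\max_i\gamma^i)\le2\tau$, and
\[
\|\tilde q-\bar\delta_I\|_1\le2\tau+2n_\alpha/n .
\]

From now on, $r_\phi$ refers to the game $\Gamma$. For $\phi=(i,x^i)$,
\[
\chi_\phi(\tilde p_t)=h_t^i\mu_t^i,\qquad
r_\phi(\tilde p_t)=h_t^i\,r_\phi(\omega^i_t,\tilde p_t^{-i})\le h_t^i\big(\rho_t+2(\tau+d)\mu_t^i\big).
\]
The errors carry the factor $\mu_t^i$ because $r_\phi$ vanishes when $a^i=x^i$. For every other deviation $\phi$, we have $\chi_\phi(\bar\delta_I)\ge1/2$ and hence $\chi_\phi(\tilde q)\ge1/4$, while \eqref{eq:add} gives $r_\phi(\tilde q)\le c(\tau+d)$. With \eqref{eq:rel}, we conclude that
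\begin{equation}\label{eq:almost}
r_\phi(\tilde q)\le c(\tau+d)\chi_\phi(\tilde q)+ce^{-k}\qquad\text{for all }\phi .
\end{equation}

\textbf{Step 5: removing the additive term.} Let $G=m/\alpha\ge4$, so that $e^{-k}=G^{-m}$. For some $v=G^{l-m}$ with $0\le l\le N$, none of the $N$ numbers $\chi_{i,x^i}(\tilde q)$ lies in $(v,vG]$. Since $m\ge N+2$, we have $vG\le1/G\le1/4$.

Let $J=\{i:\chi_{i,x^i}(\tilde q)\le v\}$. Let $q$ be $\tilde q$ conditioned on the event that $a^i=x^i$ for all $i\in J$. The removed mass is at most $Nv\le\alpha$, so $\|q-\tilde q\|_1\le2\alpha\le2\tau$.

For $\phi=(i,x^i)$ with $i\in J$, we have $r_\phi(q)=0$. Every other deviation has $\chi_\phi(\tilde q)\ge vG$, and so
\[
e^{-k}\le Nv\le\alpha\chi_\phi(\tilde q).
\]
Removing the mass thus changes $r_\phi$ and $\chi_\phi$ by at most $\alpha\chi_\phi(\tilde q)$. By \eqref{eq:almost}, $q\in\Hn^{c(\tau+d)}(\Gamma)$. This proves the first claim, and \eqref{eq:interval} follows from the definition of $\kappa$. \qed

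\section{Proofs of the remaining results}\label{app:rest}

Let $P=m/\sigma$. For a perturbed game and every $x>0$,
\begin{equation}\label{eq:moment}
\E\min\{2,(1+\kappa)x\}\le6P^{34}x^{1/39}.
\end{equation}
Indeed, if $s=x^{1/13}\le P^{-100}$, Theorem~\ref{thm:kappa} bounds the left side by $2s+4s^{1/3}$. Otherwise the right side exceeds $2$. We also use $\tau_\alpha\le cm^2\alpha^{1/5}$ and $\alpha n_\alpha\le2\tau_\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the perturbation and apply \eqref{eq:interval} to each batch with $d=0$. Since $V_T+1\le\alpha T$,
\[
\mathrm{err}\le\sum_k|\mathcal T_k|\min\{2,c(1+\kappa(\Gamma_{(k)}))\tau_\alpha\}+c\tau_\alpha T .
\]
Each $\Gamma_{(k)}$ is a $\sigma$-perturbation of a base game, so \eqref{eq:moment} gives (i). For (ii), apply Theorem~\ref{thm:kappa} to each distinct game with failure probability $\delta/k$, and use $\ell\le\ln(mT)$.
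\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:drift}]
Let $d_I$ be the variation inside the window $I$, which does not depend on the perturbation. For each $t\in I$, apply \eqref{eq:interval} with $\Gamma=\Gamma_t$ and $d=d_I$. There are at most $2\alpha T$ windows, so the terms $n_\alpha/|I|$ sum to at most $4\tau_\alpha T$. Also
\[
\frac1T\sum_I|I|\,d_I\le\frac{2D_T}{\alpha T}=2\alpha^{1/4}.
\]
The claim follows from \eqref{eq:moment} and the concavity of $x^{1/39}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
On each batch, compare $\bar\delta_{\mathcal T_k}$ with a nearest point of $\Hn(\Gamma_{(k)})$, and use $|F_t(q)-F_t(q')|\le\|q-q'\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D^i(a)=u^i(1,a^{-i})-u^i(0,a^{-i})$. The perturbation changes $D^i$ by at most $\varepsilon$. Thus $D^i\in[\varepsilon,3\varepsilon]$ if $i=1$ or $a^{i-1}=1$, and $D^i\le-1/4$ otherwise.

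\emph{Parts (i) and (ii).} Let $q\in\Hn^\tau$ with $\tau<\varepsilon$. If all players before $i$ play $1$ almost surely, then $r_{i,1}(q)\ge\varepsilon\chi_{i,1}(q)$, which forces $\chi_{i,1}(q)=0$. By induction, $q$ is the point mass on $(1,\dots,1)$. Hence $\kappa\le2/\varepsilon$, and (ii) follows from \eqref{eq:interval}.

Now let $q$ give probability $2^j/(2^N-1)$ to the outcome in which exactly the first $j$ players play $1$, for $0\le j<N$. Deviating to $0$ never gains. For $i\ge2$, the gain from deviating to $1$ is at most a positive multiple of $3\varepsilon2^{i-1}-2^{i-2}/4$, which is negative. Player $1$ gains at most $2^{-N}$. Since $\dist(q,\Hn)=2$, we get $\kappa_{\rm add}\ge2^N$.

\emph{Part (iii).} It suffices to show that, in a fresh run of any length $n\le2^N$, the expected fraction of periods in which someone plays $0$ is at least an absolute constant. If $\gamma\ge2^{-26}$, this follows from exploration alone. Assume that $\gamma<2^{-26}$, and set
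\[
M=2^{18},\qquad n_1=\lceil M/\gamma\rceil,\qquad n_i=2^{i-1}n_1 .
\]

Let $S^i_t=\sum_{t'\le t}(\hat g^i_{t'}(1)-\hat g^i_{t'}(0))$. Then $\omega^i_{t+1}(0)=1/(1+e^{\gamma S^i_t/2})$. We have $S^i_t=\sum_{t'\le t}D^i(a_{t'})+Y^i_t$, where $Y^i$ is a martingale. Its increments have conditional variance at most $1/p^i_t(0)+1/p^i_t(1)\le4/\gamma$. Let $Z_i$ be the event that player $i$ plays $0$ at least $n_i/8$ times in the first $n_i$ periods.

While $|S^1_t|\le2/\gamma$, both actions of player $1$ have probability at least $1/4$, and the conditional variance is at most $8$. Her total drift up to time $n_1$ is at most $3\varepsilon n_1\le1/\gamma$. By Kolmogorov's inequality for the stopped martingale, $S^1$ leaves this range by time $n_1$ with probability at most $8n_1\gamma^2\le1/16$. Hence she plays $0$ with probability at least $1/8$ in each period up to $n_1$. Chebyshev's inequality also gives $\Prob[Z_1^c]\le1/16+16/M$.

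Let $i\ge2$. On $Z_{i-1}$, for $n_{i-1}\le t\le n_i$,
\[
\sum_{t'\le t}D^i(a_{t'})\le-n_{i-1}/32+6\varepsilon n_{i-1}\le-n_{i-1}/64 .
\]
By Kolmogorov's inequality, $\max_{t\le n_i}Y^i_t<n_{i-1}/64$ except with probability $2^{15}/(\gamma n_{i-1})$. When both events hold, $p^i_t(0)\ge1/2$ throughout $n_{i-1}<t\le n_i$. Another application of Chebyshev's inequality gives
\[
\Prob[Z_{i-1}\setminus Z_i]\le\frac{2^{15}}{\gamma n_{i-1}}+\frac4{n_{i-1}} .
\]
Summing over $i$, all the events $Z_i$ hold with probability at least $1-\frac1{16}-\frac{2^{16}+24}{M}>\frac12$.

If $n\le n_1$, the expected fraction in question is at least $1/8$. Otherwise $n_i\le n\le2n_i$ for some $i\le N$, and the fraction is at least $1/32$. This applies to every run between restarts, including the last one, and completes the proof.
\end{proof}

\end{document}
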